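# Exact asymptotics of bivariate empirical $W_1$ distances in $\mathbb R^d$ under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the first-order term of the error made when the Kantorovich distance between two laws on $\mathbb R^d$, $d\ge2$, is estimated from a strongly mixing stationary sequence of pairs. Under a joint condition on the mixing coefficients and the tails, the error divided by $n^{-1/d}$ ($d\ge3$) or by $\sqrt{\log n/n}$ ($d=2$) converges in $\mathbb L^1$. The limit is the value of a variational problem over the Kantorovich potentials. In the plane we also need a regularity assumption, which holds if the two laws are equal or have piecewise smooth densities. Serial dependence affects the limit only through exactly repeated values. For bounded variables the mixing condition is $\sum k^{p-2}\alpha(k)<\infty$ with $p=d/(d-1)$, and this rate cannot be weakened.

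**Keywords.** Kantorovich distance, empirical measure, optimal matching, strong mixing, compound Poisson limit, Metropolis–Hastings chain

**Mathematics Subject Classification (2020).** 60F25, 60G10, 60D05, 49Q22

## 1 Introduction

Consider a strictly stationary sequence $(X_i,Y_i)_{i\in\mathbb Z}$ of pairs of random vectors in $\mathbb R^d$. Write $\mu,\nu$ for the laws of $X_0,Y_0$, and $\mu_n,\nu_n$ for the empirical measures of $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. Our subject is the error
$$R_n=W_1(\mu_n,\nu_n)-W_1(\mu,\nu).\tag{1.1}$$
We use the dual form of the distance,
$$W_1(\mu,\nu)=\|\mu-\nu\|,\qquad \|\gamma\|=\sup_{u\in\mathcal L}\gamma(u),$$
where $\mathcal L$ is the set of 1-Lipschitz functions vanishing at $0$. The maximizers for $\gamma=\mu-\nu$ are the Kantorovich potentials. They form a set $\mathcal U$.

For $d=1$, Berthet, Dedecker and Merlevède [5] obtain the limit law of $\sqrt nR_n$ for weakly dependent sequences. It involves the covariances at all lags, and its mean comes entirely from the set where the two distribution functions agree. They also prove that $n^{(p-1)/p}R_n\to0$ almost surely for $1<p<2$, under a condition which reads $\sum k^{p-2}\alpha(k)<\infty$ for bounded variables.

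For $d\ge2$ the relevant scale is
$$a_n=\sqrt{\log n/n}\quad(d=2),\qquad a_n=n^{-1/d}\quad(d\ge3).$$
Exact constants have been studied for independent samples from a common law. For $d\ge3$, see Dobrić and Yukich [8], Barthe and Bordenave [4] (who point out a gap in [8] for non-uniform densities), and Huesmann and Wachtel [13]. For $d=2$ the order is due to Ajtai, Komlós and Tusnády [1]. The constant for uniform samples was obtained recently by Armegioiu, Goldman, Grotto and Trevisan [3] and by Huang, Wang, Wu and Meng [12]. Xu [17] treats the quadratic cost between distinct planar laws and leaves the distance cost open. For mixing sequences with summable coefficients, upper bounds are given in [6, 10].

Throughout the paper $d\ge2$ and $p=d/(d-1)$. Let $\alpha(k)$ be Rosenblatt's strong mixing coefficient between the times $\le0$ and the times $\ge k$, with $\alpha(0)=1$. Put $H(t)=\mathbb P(|X_0|\vee|Y_0|>t)$ and
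$$\Sigma(s)=\sum_{k\ge0}(k+1)^{p-2}\,(\alpha(k)\wedge s).$$
Our assumption is
$$\Sigma(1)<\infty\qquad\text{and}\qquad\int_0^\infty\Sigma(H(t))^{1/p}\,dt<\infty.\tag{1.2}$$
Under (1.2), and under the additional assumption (F) of Section 3 when $d=2$, Theorem 3.1 states that
$$\frac{R_n}{a_n}\longrightarrow\sup_{u\in\mathcal U}\int_{\mathbb R^d}b_{\lambda(x)}(\nabla u(x))\,dx\qquad\text{in }\mathbb L^1.\tag{1.3}$$
Here $\lambda_k(x)$ is the density, per unit time, of the values that occur $k$ more times among the $X_i$ than among the $Y_i$. The function $b_\lambda$ is concave on the unit ball and vanishes on the unit sphere. In the plane, $b_\lambda=(\sum_kk^2\lambda_k)^{1/2}\,b_*$, where $b_*$ solves an explicit Monge–Ampère equation. The mixing rate in (1.2) is optimal (Proposition 4.1). To our knowledge, (1.3) is new for general strongly mixing sequences even when $\mu=\nu$.

The main probabilistic step is Lemma 3.2. It shows that, seen from a typical point of space, the sample behaves like independent blocks of *fixed* length. This holds although the coefficients need not be summable when $d\ge3$. The resulting clusters resemble those of extreme value theory [11].

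The analytic part borrows three ideas: the electrostatic description of matching [2], the decomposition of stationary fields used in homogenization [14], and Müller's sharp Lipschitz truncation [15], which is also used in [3].

Two restrictions should be kept in mind when comparing with [5]. The dependence coefficients of [5] are weaker than Rosenblatt's, and we do not prove almost sure convergence.

## 2 The limiting constants

We write $s_d$ for the area of the unit sphere, and $C,c$ for positive constants. Set
$$\Upsilon(y)=1-e^{\mathrm iy}+\mathrm iy,\qquad \vartheta(s)=s^2\ \ (0\le s\le1),\qquad\vartheta(s)=2s-1\ \ (s\ge1).$$
The function $\vartheta$ is convex, $\vartheta(s)\le2s^p$, $\vartheta(ts)\le t^2\vartheta(s)$ for $t\ge1$, and $|\Upsilon(y)|\le2\vartheta(|y|)$.

### 2.1 Definition and duality

Let $\lambda=(\lambda_k)_{k\in\mathbb Z\setminus\{0\}}$ be nonnegative, with $\sigma(\lambda):=\sum_k|k|^p\lambda_k<\infty$. We define a space $\mathcal D$ of test functions, a centered noise $M$ and a vector kernel $N$.

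* If $d\ge3$, then $\mathcal D=C_c^\infty(\mathbb R^d)$, $N(z)=z/(s_d|z|^d)$ and $M=\sum_kk(\mathcal P_k-\lambda_k\,dz)$. The $\mathcal P_k$ are independent Poisson processes on $\mathbb R^d$ with intensities $\lambda_k$.
* If $d=2$, we work on $(0,1/2)\times S^1$, with points $(t,e)$ and $e=(\cos\theta,\sin\theta)$. Then $\mathcal D$ consists of the smooth compactly supported functions, $N(t,e)=e/(2\pi)$, and $M$ is Gaussian white noise with intensity $\sigma(\lambda)\,dt\,d\theta$.

All random variables in this section are functions of $M$, and $\mathbb E_\lambda$ denotes the expectation. We have $\mathbb E_\lambda e^{\mathrm iM(\varphi)}=e^{-\Psi_\lambda(\varphi)}$, where
$$\Psi_\lambda(\varphi)=\sum_k\lambda_k\int\Upsilon(k\varphi)\,dz\quad(d\ge3),\qquad\Psi_\lambda(\varphi)=\tfrac12\sigma(\lambda)\|\varphi\|_2^2\quad(d=2).$$
Also $\mathbb E_\lambda|M(\varphi)|^p\le C_\varphi\,\sigma(\lambda)$ for $\varphi\in\mathcal D$.

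Let $\chi_\eta\in\mathcal D$ take values in $[0,1]$. For $d\ge3$ it vanishes near $0$ and equals $1$ on $\{\eta\le|z|\le1/\eta\}$. For $d=2$ it equals $1$ on $\{\eta\le t\le1/2-\eta\}$. The random vectors $h=M(N)$ and $h^\eta=M(\chi_\eta N)$ are well defined and centered, and
$$\mathbb E_\lambda|h|+\mathbb E_\lambda|h-h^\eta|\le C\sigma(\lambda)^{1/p},\qquad\lim_{\eta\to0}\mathbb E_\lambda|h-h^\eta|=0.\tag{2.1}$$
For $d=2$ this is clear. For $d\ge3$, note that
$$\int\vartheta(s|N|)\,dz=c\,s^p.\tag{2.2}$$
Separating the jumps smaller and larger than $s$ gives $\mathbb E_\lambda|M(\varphi)|\le s(\sqrt I+2I)$, where $I=\sum_k\lambda_k\int\vartheta(|k\varphi|/s)\,dz$. This yields (2.1).

Let $\mathcal G_0$ be the linear span of the following expressions, in which $F\in C_c^\infty(\mathbb R^r)$ and $\varphi\in\mathcal D^r$:
$$G=\sum_{j=1}^r\partial_jF(M(\varphi))\,M(\nabla\varphi_j)\qquad(d\ge3),\tag{2.3}$$
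$$G=F(M(\varphi))\,M\big(c(t)\,e+\partial_\theta g(t,e)\,e^\perp\big)\qquad(d=2).\tag{2.4}$$
In (2.4) we require $c,g\in\mathcal D$ and, for some $s>0$, that $\varphi$ be supported in $\{t<s\}$ and $c,g$ in $\{t>s\}$.

The elements of $\mathcal G_0$ are centered. Let $\mathcal G$ be the closure of $\mathcal G_0$ in $\mathbb L^p$. Let $\mathcal J$ be the span of the vectors $\mathsf AG$, with $G\in\mathcal G_0$ and $\mathsf A$ a constant antisymmetric matrix. For $|v|\le1$ and $m\in\mathbb R^d$, define
$$b_\lambda(v)=\sup\{\mathbb E_\lambda(G\cdot h):G\in\mathcal G,\ |v+G|\le1\text{ a.s.}\},\qquad L_\lambda(m)=\sup_{|v|\le1}\big(b_\lambda(v)+v\cdot m\big).$$

Taking all the ingredients in countable dense sets gives countable subfamilies of $\mathcal G_0$ and $\mathcal J$ which are dense for every $\lambda$ at once. They ensure measurability in $\lambda$ and provide the measurable choices made below.

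**Lemma 2.1.** *The supremum defining $b_\lambda$ is attained. The function $b_\lambda$ is concave, upper semicontinuous and radial, and $0\le b_\lambda\le C\sigma(\lambda)^{1/p}$. We have $b_\lambda(v)>0$ if and only if $|v|<1$ and $\lambda\ne0$. Moreover,*
$$b_\lambda(v)=\inf_m\big(L_\lambda(m)-v\cdot m\big),\qquad\inf_{J\in\mathcal J}\mathbb E_\lambda|h+J+m|\le L_\lambda(m).\tag{2.5}$$

**Proof of Lemma 2.1.** The random vectors $V$ with $|V|\le1$ and $V-\mathbb E_\lambda V\in\mathcal G$ form a convex weak* compact subset of $\mathbb L^\infty$. The number $b_\lambda(v)$ is the maximum of $\mathbb E_\lambda(V\cdot h)$ over those with mean $v$. This gives attainment, concavity, semicontinuity and the bounds, and hence the first formula in (2.5). Radial symmetry follows from the isotropy of $M$. If $|v|=1$, then $V=v$ and $b_\lambda(v)=0$.

By the Hahn–Banach theorem, the second infimum in (2.5) equals $\mathbb E_\lambda(V\cdot(h+m))$ for some $V$ orthogonal to $\mathcal J$ with $|V|\le1$. It is therefore enough to show that such a $V$ satisfies $V-\mathbb E_\lambda V\in\mathcal G$.

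Let $d=2$. Denote by $\mathcal K$ the subspace of $\mathbb L^2(S^1;\mathbb R^2)$ formed by the functions $c\,e+f(e)e^\perp$, with $c$ constant and $\int f\,d\theta=0$. Rotating the values by a right angle maps $\mathcal K$ onto its orthogonal complement. By density of simple processes, $\mathcal G$ is the set of stochastic integrals $\int w\,dM$ with $(w_t)$ predictable, square integrable and $\mathcal K$-valued. The claim follows from the martingale representation theorem.

Let $d\ge3$. The translations $\tau_yM(\varphi)=M(\varphi(\cdot-y))$ preserve the law of $M$ and act ergodically. For a Schwartz function $\rho$ and $U\in\mathbb L^p$, put $\rho\star U=\int\rho(y)\tau_yU\,dy$. If $U=F(M(\varphi))$, integration by parts gives $\nabla\rho\star U=\rho\star G\in\mathcal G$, with $G$ as in (2.3). By density, $\nabla\rho\star U\in\mathcal G$ for every $U\in\mathbb L^p$.

Let $\rho_t$ be the heat kernel. Orthogonality to $\mathcal J$ implies $\partial_j\rho_t\star V_i=\partial_i\rho_t\star V_j$, so that
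$$\frac d{dt}\,\rho_t\star V=\nabla\rho_{t/2}\star\sum_j\partial_j\rho_{t/2}\star V_j\in\mathcal G.$$
Integrating over $t\in(0,\infty)$ and using the ergodic theorem, we get $V-\mathbb E_\lambda V\in\mathcal G$.

By concavity, it remains to check that $b_\lambda(0)>0$ when $\lambda\neq0$. For $d=2$ this is contained in Proposition 2.2. For $d\ge3$, take an even nonzero $\varphi\in\mathcal D$ and $U=\tanh M(\varphi)$. Then $G=-\nabla\varphi\star U$ is a bounded element of $\mathcal G$. Since $\operatorname{div}N=\delta_0$, we have $\mathbb E_\lambda(G\cdot h)=\mathbb E_\lambda(UM(\varphi))>0$. ∎

### 2.2 The planar case

Consider the equation
$$Y'(s)=-\frac12\Big(\int_0^1Y(st)^{-2}\,dt\Big)^{1/2},\qquad Y(0)=1.$$
Picard iteration gives a unique smooth solution as long as $Y>0$. Since $Y'\le-1/2$, it tends to $0$ at some $s_*\le2$. The function $y(r)=Y(r^2)$ satisfies $y'y''=r/y^2$. Hence
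$$b_*(v)=\frac{Y(s_*|v|^2)}{2\sqrt{\pi s_*}}$$
is smooth in the open unit disc, has a negative definite Hessian there, and solves
$$b_*^2\,\det D^2b_*=\frac1{16\pi^2},\qquad b_*=0\text{ on the unit circle}.\tag{2.6}$$

**Proposition 2.2.** *If $d=2$, then $b_\lambda=\sqrt{\sigma(\lambda)}\;b_*$.*

**Remark 2.1.** By Theorem 3.1, $b_*(0)$ is the limit of $a_n^{-1}\mathbb EW_1(\mu_n,\mu)$ for independent uniform points in the unit square. The existence of that limit is known; see [3, 12].

**Proof of Proposition 2.2.** By homogeneity, take $\sigma(\lambda)=1$. If $G=\int w\,dM\in\mathcal G$ and $c_t=w_t\cdot e$, then $\mathbb E_\lambda(G\cdot h)=\mathbb E_\lambda\int_0^{1/2}c_t\,dt$.

Put $V(t,v)=\sqrt{1-2t}\,b_*(v)$ and $Q=-D_v^2V$. The Cauchy–Schwarz inequality gives $w\cdot Qw\ge c^2/(e\cdot Q^{-1}e)$, and $\int(e\cdot Q^{-1}e)^{-1}d\theta=2\pi\sqrt{\det Q}$. Therefore, by (2.6),
$$c-\frac12\int w\cdot Qw\,d\theta\le c-\pi c^2\sqrt{\det Q}\le\frac1{4\pi\sqrt{\det Q}}=-\partial_tV.\tag{2.7}$$
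If $|v+G|\le1$, the martingale $P_t=v+\int_0^tw\,dM$ stays in the closed disc. For $r<1$ and $T<1/2$, Itô's formula for $V(t,rP_t)$ and (2.7) give $r\,\mathbb E_\lambda\int_0^Tc_t\,dt\le b_*(rv)$. Hence $b_\lambda\le b_*$.

Equality holds in (2.7) for
$$c=\frac1{2\pi\sqrt{\det Q}},\qquad w=\frac{c\,Q^{-1}e}{e\cdot Q^{-1}e}.$$
This $w$ belongs to $\mathcal K$, because $w\cdot e^\perp=\frac c2\,\partial_\theta\log(e\cdot Q^{-1}e)$. It is smooth in $(t,v)$.

For $|v|<1-\varepsilon$, solve the corresponding stochastic differential equation from $P_0=v$. Stop at the first time $\tau$ when $t=1/2-\varepsilon$ or $|P_t|=1-\varepsilon$. Then $G=P_\tau-v$ is admissible, and $\mathbb E_\lambda(G\cdot h)=b_*(v)-\mathbb E_\lambda V(\tau,P_\tau)$. The last term tends to $0$ with $\varepsilon$. ∎

## 3 Strongly mixing sequences

### 3.1 Exact asymptotics

We use a setting which covers the one-sample and two-sample problems together. Let $(\zeta_i)_{i\in\mathbb Z}$ be a stationary sequence of random signed measures on $\mathbb R^d$. Each is a combination of Dirac masses with integer coefficients, and has total variation at most a constant $m_0$.

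From now on, $\alpha$ refers to this sequence, and $H(t)$ is the probability that $\zeta_0$ has an atom in $\{|z|>t\}$. Let $\gamma=\mu-\nu$, where $\mu,\nu$ are probability measures with finite first moments, and put
$$\xi_n=\frac1n\sum_{i=1}^n(\zeta_i-\mathbb E\zeta_i),\qquad R_n=\|\gamma+\xi_n\|-\|\gamma\|.$$
The choice $\zeta_i=\delta_{X_i}-\delta_{Y_i}$ gives (1.1). The choice $\zeta_i=\delta_{X_i}$ gives $W_1(\mu_n,\nu)-W_1(\mu,\nu)$. In both cases, $\alpha$ and $H$ are at most those of the introduction.

Let $Z_i$ be the set of atoms of $\zeta_i$ that are not atoms of $\mathbb E|\zeta_0|$. The number of visits to a point $z$, and its total charge when that number is finite, are
$$T(z)=\#\{i\in\mathbb Z:\zeta_i(\{z\})\ne0\},\qquad q(z)=\sum_{i\in\mathbb Z}\zeta_i(\{z\}).$$
For $k\neq0$, let $\lambda_k(x)$ be the density of the absolutely continuous part of
$$\varrho_k=\mathbb E\sum_{z\in Z_0}\frac{\mathbf 1_{q(z)=k}}{T(z)}\,\delta_z.\tag{3.1}$$
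Write $\sigma(x)=\sigma(\lambda(x))$. In the plane we use the following flatness assumption.

**(F)** For almost every $x$ such that $\sigma(x)>0$ and $|\gamma|(B(x,r))=o(r^2)$, one has $|\gamma|(B(x,r))=O(r^j)$ as $r\to0$, for every $j$.

**Theorem 3.1.** *Assume (1.2). Then almost surely $T(z)<\infty$ for all $z\in Z_0$, and $\int\sigma(x)^{1/p}dx<\infty$. In particular,*
$$\Lambda=\sup_{u\in\mathcal U}\int b_{\lambda(x)}(\nabla u(x))\,dx$$
*is finite. We have $\mathbb E(R_n/a_n-\Lambda)_+\to0$. If $d\ge3$, or if $d=2$ and (F) holds, then*
$$R_n/a_n\longrightarrow\Lambda\qquad\text{in }\mathbb L^1.$$

**Remark 3.1.** Assumption (F) holds if $\gamma$ has a $C^\infty$ density outside a closed null set. Indeed, all derivatives of a smooth function vanish at the density points of its zero set. In particular (F) holds if $\mu=\nu$, and then $\Lambda=\int b_{\lambda(x)}(0)\,dx$.

**Remark 3.2.** By Lemma 2.1, $\Lambda>0$ if and only if some potential satisfies $|\nabla u|<1$ on a subset of $\{\sigma>0\}$ of positive measure. Such sets play the role of the set $\{F=G\}$ in [5].

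**Remark 3.3.** Suppose that the sets $Z_i$ are almost surely disjoint. Then $\lambda$, and hence $\Lambda$, is the same as for independent copies of $\zeta_0$. For pairs, $\lambda_1$ and $\lambda_{-1}$ are then the densities of the absolutely continuous parts of $\mathbb P(X_0\in\cdot\,,X_0\neq Y_0)$ and $\mathbb P(Y_0\in\cdot\,,X_0\ne Y_0)$. The other $\lambda_k$ vanish. No covariance at a nonzero lag appears, in contrast with dimension one.

**Remark 3.4 (Metropolis–Hastings chains).** Let $(X_i)$ be a stationary Markov chain satisfying (1.2), with invariant density $f$. Suppose that from $x$ it stays put with probability $1-a(x)$, and otherwise jumps according to an absolutely continuous law.

Almost surely the chain never returns to a value it has left. Given $X_0=x$, the run containing time $0$ is $[-i,j]$ with probability $a(x)^2(1-a(x))^{i+j}$. Thus $\lambda_k=fa^2(1-a)^{k-1}$ for $k\ge1$. In the plane we obtain
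$$\sqrt{\frac n{\log n}}\;W_1(\mu_n,\mu)\longrightarrow b_*(0)\int\sqrt{f(x)\,\frac{2-a(x)}{a(x)}}\,dx\qquad\text{in }\mathbb L^1.$$
The transition kernel enters only through the acceptance probability. Condition (1.2) holds, for instance, if the chain is geometrically mixing and has a moment of order larger than $p$.

The proof of Theorem 3.1 occupies the rest of this section, in which (1.2) is assumed.

### 3.2 Comparison with independent blocks

We use the following inequality of Dehling and Philipp [7]. Let $U,V$ be bounded random elements of a separable Hilbert space, measurable with respect to σ-fields whose strong mixing coefficient is $\alpha$. Then, with a universal constant,
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha\,\|U\|_\infty\|V\|_\infty.\tag{3.2}$$
In $\mathbb L^2(dx)$, the same bound holds for $\int|\operatorname{Cov}(U(x),V(x))|\,dx$. To see this, multiply $U$ by a suitable deterministic function of modulus one.

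Let $x$ range over a Borel subset of a Euclidean space. Let $K(y,x)$ be a real kernel such that
$$\omega(t)=\sup_y\int\vartheta(t|K(y,x)|)\,dx<\infty.$$
Set $\Phi_n(x)=\mathbb E\exp\big(\mathrm i\,n\int K(y,x)\,\xi_n(dy)\big)$ and $\Phi_0=1$. In this subsection, $s=\mathbb P(\zeta_0\ne0)$.

**Lemma 3.2.** *If $n=jm+r$ with $0\le r<m$, then*
$$\int|\Phi_n-\Phi_m^{\,j}\Phi_r|\,dx\le Cn\sum_{l\ge0}\frac{(\alpha(2^l)\wedge s)\,\omega(2^l)}{m\vee2^l},$$
*where $C$ depends only on $m_0$.*

**Proof of Lemma 3.2.** Let $\tilde S_I(x)=\sum_{i\in I}\int K(y,x)\,\zeta_i(dy)$. Suppose that $I$ has at most $2^l$ elements, of which $n_I$ satisfy $\zeta_i\neq0$. By Jensen's inequality and convexity,
$$\int\vartheta(|\tilde S_I|)\,dx\le\omega(m_0n_I)\le C\,2^{-l}n_I\,\omega(2^l).\tag{3.3}$$

We first join two adjacent blocks $\{1-k,\dots,0\}$ and $\{1,\dots,k'\}$. Cut the first into the pieces $I_l$ on which $2^l\le1-i<2^{l+1}$. Cut the second into the pieces $I'_l$ on which $2^l\le i<2^{l+1}$. Put
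$$U_l=\exp\Big(\mathrm i\sum_{l'\ge l}\tilde S_{I_{l'}}\Big)-\exp\Big(\mathrm i\sum_{l'>l}\tilde S_{I_{l'}}\Big),$$
and define $U'_l$ likewise. Centering only changes a deterministic phase, so telescoping gives
$$|\Phi_{k+k'}-\Phi_k\Phi_{k'}|\le\sum_{l,l'}|\operatorname{Cov}(U_l,U'_{l'})|.$$

Since $|U_l|\le2\wedge|\tilde S_{I_l}|$, (3.3) yields
$$\|U_l\|^2_{\mathbb L^2(dx)}\le C\omega(2^l),\qquad\mathbb E\|U_l\|^2_{\mathbb L^2(dx)}\le Cs\,\omega(2^l).$$
The variables $U_l$ and $U'_{l'}$ are separated in time by at least $2^{l\vee l'}$. By (3.2) and the Cauchy–Schwarz inequality,
$$\int|\operatorname{Cov}(U_l,U'_{l'})|\,dx\le C\,(\alpha(2^{l\vee l'})\wedge s)\sqrt{\omega(2^l)\,\omega(2^{l'})}.$$
As $\omega(2t)\ge2\omega(t)$, the sum over the smaller index is geometric. Hence
$$\int|\Phi_{k+k'}-\Phi_k\Phi_{k'}|\,dx\le C\sum_{2^l\le k\vee k'}(\alpha(2^l)\wedge s)\,\omega(2^l).$$

Now start from $j$ blocks of length $m$ followed by one of length $r$, and merge neighbours in pairs repeatedly. At stage $i\ge0$ there are at most $n/(m2^i)$ mergers, between blocks of length at most $m2^i$. The errors add up because $|\Phi_k|\le1$. Summing over $i$ proves the lemma. ∎

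For a kernel $K$ on $\mathbb R^d$, write $S_n[K](x)=n\int K(y-x)\,\xi_n(dy)$. Vector kernels are treated coordinatewise. Consider the condition
$$n\int\vartheta(t|K|)\,dz\le C_0\,t^p\qquad\text{for all }t>0.\tag{3.4}$$

**Lemma 3.3.** *(a) We have $\mathbb E\int|S_n[K]|^p\,dx\le Cn\,\Sigma(s)\int|K|^p\,dz$.*

*(b) Under (3.4), for every jointly measurable random set $O$,*
$$\mathbb E\int_O|S_n[K]|\,dx\le C\,(C_0\Sigma(s))^{1/p}\,(\mathbb E|O|)^{1/d}.$$

*(c) Fix $C_0$ and a ball $B$. Under (3.4), $\mathbb E\int_B|S_n[K]|\,dx\to0$ as $n\int\vartheta(|K|)\,dz\to0$, uniformly in $n$ and $K$.*

**Proof of Lemma 3.3.** The bound $|\Upsilon(y)|\le2\vartheta(|y|)$ and Jensen's inequality give $\int|1-\Phi_1|\,dx\le Cs\,\omega(1)$. Lemma 3.2, applied with $m=1$ to the kernel $tK(y-x)$, therefore gives
$$\int\big|1-\mathbb Ee^{\mathrm itS_n[K]}\big|\,dx\le Cn\Big(s\,\omega(t)+\sum_{l\ge0}2^{-l}(\alpha(2^l)\wedge s)\,\omega(2^lt)\Big),\tag{3.5}$$
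where $\omega(t)=\int\vartheta(t|K|)\,dz$. Note also that $s+\sum_l2^{l(p-1)}(\alpha(2^l)\wedge s)\le C\Sigma(s)$.

For (a), integrate (3.5) against $t^{-1-p}dt$ if $p<2$. If $p=2$, divide by $t^2$ and let $t\to0$.

For (b), use the inequality $\mathbb P(|U|>y)\le y\int_0^{2/y}|1-\mathbb Ee^{\mathrm itU}|\,dt$. With (3.5) it gives
$$\int\mathbb P(|S_n[K]|>y)\,dx\le CC_0\Sigma(s)\,y^{-p}.$$
Integration in $y$ proves (b), since $1-1/p=1/d$.

In case (c), the right side of (3.5) tends to $0$ for each $t$, by dominated convergence. Thus $S_n[K]\to0$ in measure for $\mathbb P\otimes dx$, and (b) provides uniform integrability. ∎

For an interval $I$, let $T_I$ and $q_I$ be defined like $T$ and $q$, with $i$ restricted to $I$. Let $\lambda_{m,k}$ be the density of the absolutely continuous part of
$$\varrho_{m,k}=\frac1m\,\mathbb E\sum_z\mathbf 1_{q_{[1,m]}(z)=k}\,\delta_z.$$

**Lemma 3.4.** *We have $\mathbb E\sum_{z\in Z_0}T(z)^{p-1}\le C\Sigma(s)$ and $\int\sigma(x)\,dx\le C\Sigma(s)$. Moreover,*
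$$\lim_{m\to\infty}\sum_k|k|^p\int|\lambda_{m,k}-\lambda_k|\,dx=0.$$

**Proof of Lemma 3.4.** Apply Lemma 3.3(a) to the sequence $\sum_{z\in Z_i}\delta_z$, with $K=\mathbf 1_{B(0,r)}$ and $n=m$. The mean measure has no atoms, so the $p$-th power of the centering term has integral $o(r^d)$. The $p$-th power of the uncentered sum has integral at least $|B(0,r)|\sum_zT_{[1,m]}(z)^p$, where $z$ runs over $Z_1\cup\dots\cup Z_m$.

Letting $r\to0$ and using stationarity, we get
$$\frac1m\sum_{i=1}^m\mathbb E\sum_{z\in Z_0}T_{[1-i,m-i]}(z)^{p-1}\le C\Sigma(s).$$
The first bound follows by monotone convergence. The second follows from (3.1) and $|q|\le m_0T$.

Outside the countable set of atoms of $\mathbb E|\zeta_0|$, the measure $\varrho_{m,k}$ is the average over $i\le m$ of (3.1) with $T,q$ replaced by $T_{[1-i,m-i]},q_{[1-i,m-i]}$. These versions agree with $T,q$ as soon as the interval contains all the visits to $z$. Dominated convergence, with a multiple of $\sum_{z\in Z_0}T(z)^{p-1}$ as majorant, completes the proof. ∎

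### 3.3 The local limit

For $\varphi\in\mathcal D$, define
$$\varphi_n(z)=\varphi(z/a_n)\quad(d\ge3),\qquad\varphi_n(z)=\frac{\varphi(t,e)}{|z|\sqrt{n\log n}}\ \text{ for }z=n^{-t}e\quad(d=2),$$
where $\varphi$ is extended by zero. In both cases $n\|\varphi_n\|_2^2=\|\varphi\|_2^2$, and the support of $\varphi_n$ shrinks to $0$. Hence $\|\varphi_n\|_1=o(n^{-1/2})$.

The kernels $\varphi_n$ satisfy (3.4) with a fixed $C_0$. By Lemma 3.3(b), the fields
$$M_n^x(\varphi)=S_n[\varphi_n](x)$$
are uniformly integrable for $\mathbb P\otimes dx$ on bounded sets.

**Lemma 3.5.** *Let $A$ be a bounded Borel set, $v:A\to\mathbb R^d$ a bounded Borel function, and $\varphi\in\mathcal D^r$. Let $F$ be continuous, with $|F(v(x),y)|\le C(1+|y|)$. Then*
$$\int_AF(v(x),M_n^x(\varphi))\,dx\longrightarrow\int_A\mathbb E_{\lambda(x)}F(v(x),M(\varphi))\,dx\qquad\text{in }\mathbb L^1.$$

**Proof of Lemma 3.5.** Fix $\varphi,\varphi'\in\mathcal D$. For $(x,x')\in A\times A$, use the kernel $\varphi_n(y-x)+\varphi'_n(y-x')$ in the definition of $\Phi_n,\Phi_m,\Phi_r$. We claim that
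$$\Phi_n(x,x')\longrightarrow\exp\big(-\Psi_{\lambda(x)}(\varphi)-\Psi_{\lambda(x')}(\varphi')\big)\qquad\text{in }\mathbb L^1(A\times A).\tag{3.6}$$

By Lemma 3.2, replacing $\Phi_n$ by $\Phi_m^{\lfloor n/m\rfloor}\Phi_r$ costs at most
$$C\sum_l\frac{\alpha(2^l)\,2^{lp}}{m\vee2^l}.$$
This bound does not depend on $n$, and tends to $0$ as $m\to\infty$. For fixed $m$, $\Phi_r\to1$ in measure as $n\to\infty$. In view of Lemma 3.4, it is enough to prove that, for fixed $m$,
$$\frac nm(1-\Phi_m)\longrightarrow\Psi_{\lambda_{m,\cdot}(x)}(\varphi)+\Psi_{\lambda_{m,\cdot}(x')}(\varphi')\qquad\text{in measure}.\tag{3.7}$$

We have $1-\Phi_m=\mathbb E\Upsilon(\tilde S-\mathbb E\tilde S)$. Here $\tilde S$ is the sum of the terms $q_{[1,m]}(z)\varphi_n(z-x)$ and $q_{[1,m]}(z)\varphi'_n(z-x')$ over at most $mm_0$ distinct points $z$. Since $|\Upsilon(a+b)-\Upsilon(a)-\Upsilon(b)|\le|ab|$, we can apply $\Upsilon$ term by term. After multiplication by $n$, the resulting errors are of three kinds.

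* Products involving two distinct points $z,z'$ and the same base point. Their integrals are bounded, and vanish once the supports have radius less than $|z-z'|/2$. Their expectations therefore tend to $0$.
* Products involving both base points. Their integrals are $O(n\|\varphi_n\|_1\|\varphi'_n\|_1)=o(1)$.
* Terms involving $\mathbb E\tilde S$. They are bounded by $Cn\,\bar S^2$, where $\bar S$ is the expected sum of the absolute values of the terms of $\tilde S$. Since $\bar S$ has integral $o(n^{-1/2})$, they tend to $0$ in measure.

What remains is the finite sum
$$\sum_k\int n\,\Upsilon(k\varphi_n(z-x))\,\varrho_{m,k}(dz)$$
and its analogue at $x'$. The kernels $n\Upsilon(k\varphi_n)$ are bounded in $\mathbb L^1$ and have shrinking supports. Their integrals equal $\int\Upsilon(k\varphi)\,dz$ if $d\ge3$. If $d=2$ they tend to $k^2\|\varphi\|_2^2/2$, because $\|\varphi_n\|_\infty\to0$.

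The absolutely continuous part of $\varrho_{m,k}$ thus gives the limit in (3.7). The contribution of the singular part tends to $0$ in measure, since all but an arbitrarily small part of its mass lies on a compact null set. This proves (3.6).

Taking $\varphi'=0$ and then $\varphi'=-\varphi$ in (3.6), we see that $\int_Ae^{\mathrm it\cdot v(x)+\mathrm iM_n^x(\varphi)}dx$ converges in $\mathbb L^2$ to the required limit. By linearity in $\varphi$, the Fourier transform of the image of $\mathbf 1_Adx$ under $x\mapsto(v(x),M_n^x(\varphi_1),\dots,M_n^x(\varphi_r))$ converges pointwise in probability. This image measure therefore converges weakly in probability. Uniform integrability completes the proof. ∎

### 3.4 Proof of Theorem 3.1

Put $D(u)=\|\gamma\|-\gamma(u)$. Then $D\ge0$ on $\mathcal L$, $\mathcal U=\{D=0\}$, and
$$R_n=\sup_{u\in\mathcal L}\big(\xi_n(u)-D(u)\big).\tag{3.8}$$

**Step 1. Reduction to a bounded domain and a local field.** Let $K_0(z)=\chi(|z|)\,z/(s_d|z|^d)$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. Then $\operatorname{div}K_0=\delta_0-\rho_0$ with $\rho_0\in C_c^\infty$, so that
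$$\frac{\xi_n(u)}{a_n}=\int\nabla u\cdot S_n\Big[\frac{K_0}{na_n}\Big]dx+\int u\;S_n\Big[\frac{\rho_0}{na_n}\Big]dx.\tag{3.9}$$

If $d\ge3$, both kernels satisfy (3.4) with a fixed $C_0$, by (2.2). If $d=2$, this is true after removing the restriction of $K_0$ to $\{|z|\le n^{-1/2}\}$. That restriction has $\mathbb L^1$ norm at most $n^{-1/2}$. The supremum over $u$ of its contribution to (3.9) has mean at most $Cs/\sqrt{\log n}$, where $s=\mathbb P(\zeta_0\neq0)$.

By Lemma 3.3(b) and scaling, a sequence supported in $B(0,r)$ therefore satisfies
$$\mathbb E\|\xi_n\|\le C\,r\,a_n\,\Sigma(s)^{1/p}.$$
By Lemma 3.4 and Hölder's inequality, it also satisfies $\int\sigma^{1/p}dx\le Cr\,\Sigma(s)^{1/p}$.

Apply these bounds to the restrictions of the $\zeta_i$ to the unit ball and to the annuli $\{2^j<|z|\le2^{j+1}\}$. Condition (1.2) gives $\sum_{j\ge0}2^j\Sigma(H(2^j))^{1/p}<\infty$. Hence $\int\sigma^{1/p}dx<\infty$. Moreover, restricting the $\zeta_i$ to a large ball changes $R_n/a_n$ arbitrarily little in $\mathbb L^1$, uniformly in $n$. This restriction sets $\lambda$ to zero outside the ball, so it also changes $\Lambda$ arbitrarily little.

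We may thus assume that the $\zeta_i$ are supported in a fixed ball. Let $B$ be a concentric ball with radius larger by $2$. Put $h_n^\eta(x)=M_n^x(\chi_\eta N)$, which vanishes outside $B$ for large $n$. Then
$$\lim_{\eta\to0}\limsup_n\ \mathbb E\sup_{u\in\mathcal L}\Big|\frac{\xi_n(u)}{a_n}-\int_B\nabla u\cdot h_n^\eta\,dx\Big|=0.\tag{3.10}$$

Indeed, let $K=K_0/(na_n)-(\chi_\eta N)_n$. For large $n$ and $d\ge3$,
$$n\int\vartheta(|K|)\,dz\le\int\vartheta((1-\chi_\eta)|N|)\,dz,$$
which tends to $0$ with $\eta$. For $d=2$ the left side is at most $C\eta$, after the removal described above. For the kernel $\rho_0/(na_n)$, the same quantity tends to $0$ as $n\to\infty$. So (3.10) follows from Lemma 3.3(c).

We also note that, by (2.1),
$$\lim_{\eta\to0}\int_B\mathbb E_{\lambda(x)}|h-h^\eta|\,dx=0.\tag{3.11}$$

**Step 2. Elements of $\mathcal G_0$ give approximate gradients.** For $G\in\mathcal G_0$, let $G_n(x)$ be the same expression with $M$ replaced by $M_n^x$. Define $J_n$ likewise for $J\in\mathcal J$. We construct smooth random functions $\psi_n$ and numbers $\delta_n>0$ such that, on bounded sets,
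$$\nabla\psi_n-G_n\to0\ \text{ and }\ \psi_n\to0\ \text{ in }\mathbb L^1(\mathbb P\otimes dx),\qquad(\mathbb P\otimes dx)(|\psi_n|>\delta_n)\to0.\tag{3.12}$$
Here $\delta_n=O(a_n)$ if $d\ge3$, and $\delta_n=O(n^{-c})$ for some $c>0$ if $d=2$.

For (2.3), take $\psi_n=-a_nF(M_n^x(\varphi))$. Its gradient is exactly $G_n$.

For (2.4), define
$$\Gamma_n(n^{-t}e)=\frac1{\sqrt{n\log n}}\Big(g(t,e)-\log n\int_0^tc(t')\,dt'\Big),\qquad\psi_n=-F(M_n^x(\varphi))\,S_n[\Gamma_n].$$
The kernel $\Gamma_n$ is smooth, constant near $0$ and supported in $B(0,n^{-s})$, where $s$ is now the parameter in (2.4). Its gradient is
$$\nabla\Gamma_n=(c\,e+\partial_\theta g\,e^\perp)_n-\frac{(\partial_tg\,e)_n}{\log n}.$$

The function $\varphi$ is supported in $\{t\le s'\}$ for some $s'<s$. Lemma 3.3(a) gives the following bounds in $\mathbb L^2(\mathbb P\otimes dx)$:
$$\|S_n[\Gamma_n]\|_2\le Cn^{-s}\sqrt{\log n},\qquad\|\nabla_xM_n^x(\varphi)\|_2\le Cn^{s'}.$$
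Their product tends to $0$. The product rule now gives (3.12), with $\delta_n=n^{-s/2}$.

It follows that, for $J\in\mathcal J$ and every bounded Borel set $A$,
$$\mathbb E\sup_{u\in\mathcal L}\Big|\int_A\nabla u\cdot J_n\,dx\Big|\to0.\tag{3.13}$$
Indeed, for $f\in C_c^\infty$ and antisymmetric $\mathsf A$,
$$\int f\,\nabla u\cdot\mathsf A\nabla\psi_n\,dx=-\int\psi_n\,\nabla u\cdot\mathsf A\nabla f\,dx.$$
One passes from $f$ to $\mathbf 1_A$ by the uniform integrability of $J_n$.

**Step 3. The upper bound.** Let $m:B\to\mathbb R^d$ be a simple function and $\varepsilon>0$. By (2.5), there are a finite Borel partition $(A_j)$ of $B$ and elements $J^j\in\mathcal J$ such that
$$\sum_j\int_{A_j}\mathbb E_{\lambda(x)}|h+J^j+m(x)|\,dx\le\int_BL_{\lambda(x)}(m(x))\,dx+\varepsilon.$$
For every $u\in\mathcal L$,
$$\int_B\nabla u\cdot h_n^\eta\le\sum_j\int_{A_j}|h_n^\eta+J_n^j+m|-\sum_j\int_{A_j}\nabla u\cdot J_n^j-\int_B\nabla u\cdot m.$$
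The first sum converges by Lemma 3.5, and the second is negligible by (3.13).

The set $\mathcal L$ is compact for locally uniform convergence. Both $D$ and $u\mapsto\int_B\nabla u\cdot m$ are continuous on it. Hence
$$\sup_{u\in\mathcal L}\Big(-\int_B\nabla u\cdot m-\frac{D(u)}{a_n}\Big)\longrightarrow\max_{u\in\mathcal U}\Big(-\int_B\nabla u\cdot m\Big).$$
Together with (3.8), (3.10) and (3.11), this gives $\mathbb E(R_n/a_n-\Lambda')_+\to0$, where
$$\Lambda'=\inf_m\max_{u\in\mathcal U}\int_B\big(L_{\lambda(x)}(m(x))-\nabla u(x)\cdot m(x)\big)\,dx.$$

The integral is convex in $m$. It is affine and continuous in $u$, and $\mathcal U$ is compact and convex. The minimax theorem [9] therefore allows us to exchange the infimum and the maximum.

For fixed $u$, the infimum over simple functions can be taken pointwise: minimize over finitely many rational vectors, and use monotone convergence. By (2.5) it equals $\int_Bb_{\lambda(x)}(\nabla u)\,dx$. Thus $\Lambda'=\Lambda$.

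**Step 4. The lower bound.** Fix $u\in\mathcal U$, and assume (F) if $d=2$. We shall perturb $u$ into a 1-Lipschitz function $\tilde u$ with $D(\tilde u)=o(a_n)$.

Let $A_*$ be the set of $x\in B$ such that $\sigma(x)>0$, $u$ is differentiable at $x$, and $|\nabla u(x)|<1$. By Lemma 2.1, $b_{\lambda(x)}(\nabla u(x))=0$ almost everywhere outside $A_*$.

We have $|\gamma|(A_*)=0$. To see this, take an optimal coupling of the mutually singular measures $\gamma_+$ and $\gamma_-$. It is carried by pairs $x\ne y$ with $u(x)-u(y)=|x-y|$. So $|\gamma|$-almost every point is an endpoint of a segment along which $u$ has slope one. In particular, $|\gamma|$ has density zero at almost every point of $A_*$.

Up to a null set, $A_*$ is therefore exhausted by compact sets $A$ with the following two properties. First, for some $\kappa\in(0,1)$,
$$|u(y)-u(x)|\le|y-x|-\kappa\,(|y-x|\wedge\kappa)\qquad(x\in A,\ y\in\mathbb R^d).\tag{3.14}$$
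Second, if $d=2$, the $r$-neighbourhood of $A$ has $|\gamma|$-measure $O(r^j)$ for every $j$. For this, make the constants in (F) uniform by discarding a set of small measure, and cover the neighbourhood by $O(r^{-2})$ balls of radius $2r$ centered in $A$.

*Choice of the perturbation.* Fix such a set $A$, and $\beta,\varepsilon\in(0,1)$. Let $\Pi$ be the projection onto the closed ball of radius $2$. If $x\in A$ and $G$ attains $b_{\lambda(x)}(\nabla u(x))$, then
$$|\nabla u(x)+(1-\beta)G|\le1-\beta\kappa.$$

Approximate $(1-\beta)G$ by an element of the countable subfamily of $\mathcal G_0$. Then discard from $A$ a part over which $b_{\lambda(x)}(\nabla u)$ has integral at most $\varepsilon$. We may thereby assume that $A$ is a finite disjoint union of compact sets $A_j$, with elements $G^j\in\mathcal G_0$ such that, for $x\in A_j$,
$$\mathbb E_{\lambda(x)}\big(|\nabla u(x)+G^j|-1+\beta\kappa\big)_+\le\varepsilon,\tag{3.15}$$
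$$\mathbb E_{\lambda(x)}\big(\Pi(G^j)\cdot h\big)\ge(1-\beta)\,b_{\lambda(x)}(\nabla u(x))-\varepsilon.\tag{3.16}$$

Near $A_j$, let $\psi_n$ be the function associated with $G^j$ in Step 2, and take $\delta_n$ valid for all $j$. Let $O_n$ be the closed $4\delta_n/\kappa$-neighbourhood of $A$. For large $n$, put $w=u+\psi_n$ on $O_n$ and
$$g_n=(|\nabla w|-1+\beta\kappa)_+\mathbf 1_{O_n}.$$
Let $g_n^*$ be its centered Hardy–Littlewood maximal function, let $\varepsilon_0=(\beta\kappa/8)^{d+1}$, and define
$$E_n=\{x\in A:|\psi_n(x)|\le\delta_n,\ g_n^*(x)\le\varepsilon_0\}.$$

Since $A$ is compact, $|O_n\setminus A|\to0$. By (3.12), (3.15), Lemma 3.5 and uniform integrability, $\limsup_n\mathbb E\int g_n\le\varepsilon|B|$. The maximal inequality then gives
$$\limsup_n\mathbb E|O_n\setminus E_n|\le C\varepsilon/\varepsilon_0.\tag{3.17}$$

*The function $w$ is 1-Lipschitz on $E_n$ for large $n$.* Let $x,y\in E_n$ and $\ell=|x-y|$. If $\ell\ge2\delta_n/\kappa$, the claim follows from (3.14).

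Otherwise $B(x,2\ell)$ and $B(y,2\ell)$ lie in $O_n$. Let $\bar w(z)$ be the mean of $w$ over $B(z,r)$, with $r=\beta\kappa\ell/4$. The means of $|\nabla w|$ over balls centered at $x$ or $y$ of radius at most $r$ do not exceed $1$. Hence
$$|w(x)-\bar w(x)|+|w(y)-\bar w(y)|\le2r.$$
For $z\in[x,y]$ we have $B(z,r)\subset B(x,2\ell)$, and so
$$|\nabla\bar w(z)|\le1-\beta\kappa+(2\ell/r)^d\varepsilon_0\le1-\beta\kappa/2.$$
These two bounds give $|w(x)-w(y)|\le\ell$.

*Extension.* Define
$$u^+(y)=\inf_{x\in E_n}\big(w(x)+|x-y|\big),\qquad u^-(y)=\sup_{x\in E_n}\big(w(x)-|x-y|\big),\qquad\tilde u=u^-\vee(u\wedge u^+),$$
with $\tilde u=u$ if $E_n$ is empty. The function $\tilde u$ is 1-Lipschitz, equals $w$ on $E_n$, and satisfies $|\tilde u-u|\le\delta_n$. By (3.14), $u^-\le u\le u^+$ outside $O_n$, so $\tilde u=u$ there. Consequently,
$$D(\tilde u)\le\delta_n\,|\gamma|(O_n)=o(a_n).$$
For $d\ge3$ this holds because $\delta_n=O(a_n)$ and $|\gamma|(O_n)\to|\gamma|(A)=0$. For $d=2$ it follows from the second property of $A$.

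*Conclusion.* Almost everywhere on $E_n$ we have $\nabla\psi_n=\nabla\tilde u-\nabla u$, which has norm at most $2$. Therefore
$$\int_B\nabla\tilde u\cdot h_n^\eta\ge\int_B\nabla u\cdot h_n^\eta+\int_A\Pi(\nabla\psi_n)\cdot h_n^\eta-4\int_{O_n\setminus E_n}|h_n^\eta|.$$
By Lemma 3.5, the first term on the right tends to $0$ in $\mathbb L^1$. By the same lemma and (3.12), the second tends in $\mathbb L^1$ to
$$\sum_j\int_{A_j}\mathbb E_{\lambda(x)}\big(\Pi(G^j)\cdot h^\eta\big)\,dx.$$
By (3.17) and Lemma 3.3(b), the mean of the last integral is asymptotically at most $C(\varepsilon/\varepsilon_0)^{1/d}$.

Insert $\tilde u-\tilde u(0)$ in (3.8), and use (3.10), (3.11) and (3.16). Let $\varepsilon\to0$, then $\eta\to0$, then $\beta\to0$, and finally let $A$ exhaust $A_*$. We obtain
$$\mathbb E\Big(\int b_{\lambda(x)}(\nabla u(x))\,dx-\frac{R_n}{a_n}\Big)_+\to0.$$
Since $u\in\mathcal U$ is arbitrary, the theorem is proved. ∎

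## 4 Optimality of the mixing rate

For bounded variables, (1.2) reduces to $\sum k^{p-2}\alpha(k)<\infty$. If this series is allowed to diverge, even the order $a_n$ can be lost. For comparison, see Rio [16] on the optimality of mixing conditions in the Marcinkiewicz–Zygmund law for real sums.

**Proposition 4.1.** *Let $(r_k)_{k\ge1}$ be a nonincreasing sequence in $(0,1]$ with $\sum k^{p-2}r_k=\infty$. There is a stationary sequence $(X_i,Y_i)$, with both marginals uniform on $[0,1]^d$, such that $\alpha(k)\le r_k$ for all $k\ge1$ and*
$$a_n^{-1}\,\mathbb EW_1(\mu_n,\nu_n)\longrightarrow\infty.$$

**Proof of Proposition 4.1.** If $r_k$ does not tend to $0$, replace it by $r_k\wedge k^{1-p}$. Define a random integer $\ell$ by
$$\mathbb P(\ell=2^l)=2^{-l-1}(r_{2^l}-r_{2^{l+1}})\qquad(l\ge1),$$
and put the remaining mass at $1$. Then $\mathbb E(\ell-k)_+\le r_k/2$ for $k\ge1$. Summation by parts gives $\mathbb E\ell^p=\infty$.

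Take independent copies $\ell_j$ of $\ell$ and uniform points $U_j,Y_j$, $j\in\mathbb Z$, all independent. Set
$$X_i=U_{j(i)},\qquad j(i)=\min\{j\le i:j+\ell_j>i\}.$$
The event that $j+\ell_j>k$ for some $j\le0$ has probability at most $\mathbb E(\ell-k)_+$. Outside it, $(X_i,Y_i)_{i\ge k}$ coincides with a function of the variables of positive index. Hence $\alpha(k)\le r_k$.

By Jensen's inequality, it suffices to bound $\mathbb EW_1(\mu_n,\mu)$ from below. For deterministic weights $w_j\ge0$, let
$$\mathcal W(w)=\mathbb E\Big\|\sum_jw_j(\delta_{U_j}-\mu)\Big\|.$$
This function is symmetric and, by convexity and centering, nondecreasing in each weight.

Call $i$ free if $j(i)=i$. This event depends only on $(\ell_j)_{j<i}$ and has probability $c_0=\prod_{l\ge1}\mathbb P(\ell\le l)>0$. The lengths $\ell'_1,\ell'_2,\dots$ at the successive positive free indices are independent copies of $\ell$. The value drawn at the $k$-th of these indices is repeated exactly $\ell'_k$ times.

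Let $m=\lfloor c_0n/2\rfloor$. By the ergodic theorem, the first $m$ of these runs lie in $[1,n]$ on an event $\Omega_n$ whose probability tends to $1$. Conditioning on the lengths, we get for every integer $K\ge1$
$$n\,\mathbb EW_1(\mu_n,\mu)\ge\mathbb E\big[\mathcal W(\ell'_1\wedge K,\dots,\ell'_m\wedge K)\,\mathbf 1_{\Omega_n}\big].$$

Apply Theorem 3.1, with $\gamma=0$, to independent copies of $(\ell\wedge K)\delta_{U_0}$. The centering in that theorem differs from the one in $\mathcal W$ by $O(\sqrt m)$ in mean. It follows that
$$\frac{\mathcal W(\ell'_1\wedge K,\dots,\ell'_m\wedge K)}{ma_m}\longrightarrow b_{\lambda^K}(0)\qquad\text{in }\mathbb L^1,\tag{4.1}$$
where $\lambda^K$ is the law of $\ell\wedge K$. Thus
$$\liminf_na_n^{-1}\,\mathbb EW_1(\mu_n,\mu)\ge(c_0/2)^{1/p}\,b_{\lambda^K}(0).$$

It remains to show that $b_{\lambda^K}(0)\ge c\,(\mathbb E(\ell\wedge K)^p)^{1/p}$ with $c$ independent of $K$, since we can then let $K\to\infty$. For $d=2$ this is Proposition 2.2. For $d\ge3$, by (4.1) and the law of large numbers, it is enough to prove that $\mathcal W(w)\ge c\,(\sum_jw_j^p)^{1/p}$.

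Choose radii $t_j$ proportional to $w_j^{p-1}$, with $\sum_j|B(0,t_j)|=1/4$. The function
$$\psi(x)=\max_j\,(t_j-|x-U_j|)_+$$
is 1-Lipschitz. Let $\psi_j$ be the same maximum without the index $j$. It is independent of $U_j$, so $\mathbb E(\psi_j(U_j)-\mu(\psi_j))=0$.

With probability at least $3/4$ we have $\psi_j(U_j)=0$, and then $(\psi-\psi_j)(U_j)=t_j$. Moreover, $\psi\ge\psi_j$ and $\mu(\psi-\psi_j)\le t_j/4$. Hence
$$\mathcal W(w)\ge\sum_jw_j\,\mathbb E\big(\psi(U_j)-\mu(\psi)\big)\ge\frac12\sum_jw_jt_j=c\Big(\sum_jw_j^p\Big)^{1/p},$$
where we used $(p-1)d=p$. ∎

## References

[1] M. Ajtai, J. Komlós and G. Tusnády (1984), On optimal matchings. *Combinatorica* **4**, 259–264.

[2] L. Ambrosio, F. Stra and D. Trevisan (2019), A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* **173**, 433–477.

[3] V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan (2026), Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

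[4] F. Barthe and C. Bordenave (2013), Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, Lecture Notes in Math. **2078**, 483–535.

[5] P. Berthet, J. Dedecker and F. Merlevède (2020), Central limit theorem and almost sure results for bivariate empirical $W_1$ distances. hal-02881842v1.

[6] S. Bobkov and M. Ledoux (2021), A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* **31**, 2567–2584.

[7] H. Dehling and W. Philipp (1982), Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10**, 689–701.

[8] V. Dobrić and J. E. Yukich (1995), Asymptotics for transportation cost in high dimensions. *J. Theoret. Probab.* **8**, 97–118.

[9] K. Fan (1953), Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42–47.

[10] N. Fournier and A. Guillin (2015), On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162**, 707–738.

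[11] T. Hsing, J. Hüsler and M. R. Leadbetter (1988), On the exceedance point process for a stationary sequence. *Probab. Theory Related Fields* **78**, 97–112.

[12] W. Huang, R. Wang, Y. Wu and D. Meng (2026), Exact endpoint asymptotics and almost-sure limits for uniform empirical measures in two dimensions. arXiv:2610.21070.

[13] M. Huesmann and A. Wachtel (2026), Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.

[14] V. V. Jikov, S. M. Kozlov and O. A. Oleinik (1994), *Homogenization of Differential Operators and Integral Functionals*. Springer, Berlin.

[15] S. Müller (1999), A sharp version of Zhang's theorem on truncating sequences of gradients. *Trans. Amer. Math. Soc.* **351**, 4585–4597.

[16] E. Rio (1995), A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.* **23**, 918–937.

[17] Y. Xu (2026), Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
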